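# Outer Approximation Methods for Variational Inequalities with Split Constraints Given by an Unbounded Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly monotone variational inequalities over a set $S=C\cap A^{-1}(Q)$. The half-spaces obtained from the extrapolated Landweber transform do not involve $\|A\|$, and we ask whether $A$ has to be bounded at all. If the step sizes are prescribed in advance, it does: for every closed, densely defined and unbounded $A$, there is a problem on which the outer approximation method fails from a generic smooth starting point. If the steps are triggered by the residuals, norm convergence is restored for all data in a smoothness class whose growth sequence satisfies $\sum m_n^{-2}=\infty$. This condition of Denjoy–Carleman type is sharp. A variant with momentum converges under the weaker condition $\sum m_n^{-1}=\infty$, which no method built from the same operations can relax.

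**Keywords:** Landweber transform, quasi-analytic class, split convex feasibility problem, unbounded operator, variational inequality.

**AMS Subject Classification:** 47H09, 47J20, 47J25, 65J10, 65K15.

## 1 Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be real Hilbert spaces and let $F\colon\mathcal H_1\to\mathcal H_1$ be $L$-Lipschitz continuous and $\alpha$-strongly monotone. For a nonempty, closed and convex set $S\subseteq\mathcal H_1$, the *variational inequality* VI($F,S$) asks for the unique $x^*\in S$ such that
$$\langle Fx^*,z-x^*\rangle\ge0\quad\text{for all } z\in S.$$
The *outer approximation method* of Fukushima [8], in the form given by Gibali, Reich and Zalas [9], avoids projecting onto $S$. It reads
$$u_{k+1}:=\big(\mathrm{Id}+\alpha_k(P_{H_k}-\mathrm{Id})\big)(u_k-\lambda_kFu_k),\tag{1.1}$$
$$H_k:=\{z\in\mathcal H_1:\langle u_k-T_k(u_k),z-T_k(u_k)\rangle\le0\},\tag{1.2}$$
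where $\lambda_k\ge0$, $\alpha_k\in[\varepsilon,2-\varepsilon]$ with $\varepsilon>0$, and $T_k$ is chosen so that $S\subseteq H_k$.

Cegielski, Gibali, Reich and Zalas [7] applied this method to the set
$$S:=C\cap A^{-1}(Q),\qquad C:=\bigcap_{i\in I}C_i,\qquad Q:=\bigcap_{j\in J}Q_j.\tag{1.3}$$
Here $A$ is linear, $I$ and $J$ are finite, and the sets $C_i\subseteq\mathcal H_1$ and $Q_j\subseteq\mathcal H_2$ are closed and convex. Their operators $T_k$ combine an operator associated with $C$ and the Landweber transform of an operator associated with $Q$, by composing, averaging or alternating them. Their result [7, Theorem 3.1] may be summarized as follows.

**Theorem 1.1.** *Let $A$ be bounded with closed range and let the control be intermittent. Under bounded regularity conditions on the sets and the operators, method (1.1)–(1.2) converges in norm to $x^*$ for every null, non-summable sequence $\{\lambda_k\}$.*

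With full extrapolation [13, 6], the Landweber transform of an operator $V$ on $\mathcal H_2$ is
$$\mathcal L_\tau\{V\}(u)=u-\frac{\|r\|^2}{\|A^*r\|^2}A^*r,\qquad r:=Au-V(Au),\tag{1.4}$$
with $\mathcal L_\tau\{V\}(u)=u$ when $r=0$. It is remarked in [7] that this expression is independent of $\|A\|$. Thus the method can be run with an unbounded operator, such as $A=d/dx$, as long as the iterates are smooth. *Does it still converge?*

The difficulty is that a Landweber step amplifies high frequencies, and these shorten the subsequent steps. The step lengths $\|r\|^2/\|A^*r\|^2$ may then be summable, in which case the method can stall outside $S$.

We measure smoothness by a sequence $\{m_n\}$ which, roughly speaking, bounds $\|(\mathrm{Id}+A^*A)^{n/2}x\|^{1/n}$ for the data $x$ of the problem. Our answer has four parts.

1. If $\sum m_n^{-2}=\infty$, then all three variants of the method converge in norm, provided that small residuals are ignored and $\lambda_k$ is chosen by a feedback rule. The rule does not use $\{m_n\}$. Neither a closed range nor bounded regularity is needed (Theorem 3.1).
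2. Whenever $\sum m_n^{-2}<\infty$, convergence fails already for $A=d/dx$ and $Q=\{0\}$ (Theorem 3.4).
3. Feedback is necessary. For every unbounded $A$, no prescribed null, non-summable sequence $\{\lambda_k\}$ works for all the problems in part 1 (Theorem 3.6).
4. With momentum, the threshold becomes $\sum m_n^{-1}=\infty$ (Theorem 3.7 and Remark 3.8).

The earlier results for unbounded operators that we know of concern linear equations. Lee and Nashed [12] use steepest descent in the graph norm, and Ramm [18] iterates a resolvent. Both approaches require solving an auxiliary equation at each step. The closest work is that of Caruso and Michelangeli [4, Chapter 3]. They prove that conjugate gradients for an unbounded operator $M=M^*\ge0$ converge when the initial error $e$ is *quasi-analytic* in the sense of Nussbaum [16], that is, when $\sum\|M^ne\|^{-1/n}=\infty$. Our results allow a nonlinear $F$ and several convex constraints. In the linear case they show that the memoryless step (1.4) already suffices under the same condition on $M=A^*A$, and that for this step the condition is sharp.

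Section 2 collects the tools, of which Lemma 2.5 is the essential one. Section 3 contains the four theorems and their proofs.

## 2 Preliminaries

Throughout, $A\colon\mathcal D(A)\subseteq\mathcal H_1\to\mathcal H_2$ is linear, closed and densely defined, and $\mathcal N(A)$ is its null space. The graph of $A$ is weakly closed. We write $\log^+b:=\log\max\{1,b\}$. In proofs, $c$ denotes a positive constant which is independent of the running indices and may change from line to line.

The following lemma is the standard argument behind the hybrid steepest descent method [20].

**Lemma 2.1.** *Let $x^*$ solve VI($F,S$) and let $\mu_p>0$, $\mu_p\to0$ and $\sum\mu_p=\infty$. Suppose that*
$$\|x_{p+1}-x^*\|\le\|x_p-\mu_pFx_p-x^*\|$$
*for all $p$, and that every weak cluster point of $\{x_p\}$ lies in $S$. Then $x_p\to x^*$ in norm.*

**Proof.** For $\mu\le\alpha/L^2$, the operator $\mathrm{Id}-\mu F$ is $(1-\alpha\mu/2)$-Lipschitz. Hence, for large $p$,
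$$\|x_{p+1}-x^*\|\le(1-\alpha\mu_p/2)\|x_p-x^*\|+\mu_p\|Fx^*\|,$$
so $\{x_p\}$ is bounded. By strong monotonicity,
$$\|x_{p+1}-x^*\|^2\le(1-2\alpha\mu_p)\|x_p-x^*\|^2+\mu_p\big(2\langle Fx^*,x^*-x_p\rangle+\mu_p\|Fx_p\|^2\big).$$
The last bracket has a nonpositive upper limit, since the weak cluster points lie in $S$. It remains to apply [19, Lemma 2.5]: if $a_p\ge0$ and $a_{p+1}\le(1-\theta_p)a_p+\theta_pb_p$, where $\theta_p\in[0,1]$, $\sum\theta_p=\infty$ and $\limsup b_p\le0$, then $a_p\to0$. ∎

### 2.1 Quasi-Nonexpansive Operators

An operator $U$ with a fixed point is *$\rho$-strongly quasi-nonexpansive* ($\rho$-SQNE), where $\rho\ge0$, if
$$\|Ux-z\|^2\le\|x-z\|^2-\rho\|Ux-x\|^2$$
for all $x$ and all $z\in\operatorname{Fix}U$. Metric projections are $1$-SQNE; see [5]. Expanding the squares shows that, for any three points,
$$\|x'-z\|^2\le\|x-z\|^2-\rho\|x'-x\|^2\iff2\langle x-x',x-z\rangle\ge(1+\rho)\|x-x'\|^2.\tag{2.1}$$

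### 2.2 Landweber Transform

The basic property of the Landweber step does not require $A$ to be bounded.

**Lemma 2.2.** *Let $V$ be $\gamma$-SQNE, let $u,z\in\mathcal D(A)$ with $Az\in\operatorname{Fix}V$, and assume that $r:=Au-V(Au)\in\mathcal D(A^*)$. If $r\neq0$, then $A^*r\ne0$. If $t\ge0$ and $t\|A^*r\|^2\le\|r\|^2$, then $w:=u-tA^*r$ satisfies*
$$\|w-u\|^2\le t\|r\|^2\qquad\text{and}\qquad\|w-z\|^2\le\|u-z\|^2-\gamma t\|r\|^2.$$

**Proof.** By (2.1), $2\langle A^*r,u-z\rangle=2\langle r,Au-Az\rangle\ge(1+\gamma)\|r\|^2$. This proves the first claim. The others follow from $t^2\|A^*r\|^2\le t\|r\|^2$ after expanding $\|w-z\|^2$. ∎

### 2.3 Tame Operators

Fix self-adjoint operators $B_i\ge\mathrm{Id}$ in $\mathcal H_i$, $i=1,2$. We call this pair a *scale*. The *canonical scale* is
$$B_1=(\mathrm{Id}+A^*A)^{1/2},\qquad B_2=(\mathrm{Id}+AA^*)^{1/2}.$$
The *smooth* vectors form the Fréchet space $\mathcal H_i^\infty:=\bigcap_n\mathcal D(B_i^n)$, with the norms $\|x\|_n:=\|B_i^nx\|$. By the spectral theorem and Hölder's inequality, for $x\neq0$,
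$$(\|x\|_n/\|x\|)^{1/n}\ \text{ is nondecreasing in } n\ge1.\tag{2.2}$$
Fix also a sequence $\mathbf m=\{m_n\}_{n=0}^\infty$ with $1\le m_0\le m_1\le\cdots$.

**Definition 2.3.** A smooth vector $x$ is *of class $\mathbf m$* if there are $K>0$ and an integer $d\ge0$ such that $\|x\|_n\le Km_{n+d}^{n+d}$ for all $n\ge0$.

A possibly nonlinear operator $G$ is *tame of order $d\in\{0,1\}$* if it maps smooth vectors to smooth vectors and there is $K>0$ such that
$$\|G(x)\|_n\le K\big(\|x\|_{n+d}+m_{n+d}^{n+d}(1+\|x\|)\big)$$
for all smooth $x$ and all $n\ge0$. A family is *uniformly tame* if one $K$ serves all its members.

The vectors of class $\mathbf m$ form a linear space, and tame operators preserve the class.

**Example 2.4.**

(a) In the canonical scale, $A$ and $A^*$ are tame of order $1$ for every $\mathbf m$. Indeed, $B_2^nAx=AB_1^nx$ and $\|Ax\|\le\|B_1x\|$ for smooth $x$, and likewise for $A^*$.

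(b) If $A$ is bounded, we may take $B_i=\mathrm{Id}$ and $m_n=1$. Then every vector is of class $\mathbf m$ and every Lipschitz operator is tame. Quasi-nonexpansive operators with a common fixed point are uniformly tame.

(c) Let $\|a\|_n\le Km_n^n$ for all $n$. Then $x\mapsto x-a$ is tame of order $0$. So are the projections onto $\{a\}$, onto a ball centered at $a$ and onto a half-space with normal $a$. Each of these operators has the form $c_1(x)x+c_2(x)a$, with $|c_1(x)|\le1$ and $|c_2(x)|\le c(1+\|x\|)$.

(d) Let $\mathcal H_1=\mathcal H_2=\ell^2$, and let both $B_1$ and $B_2$ multiply the $i$-th coordinate by $i^\theta$, where $\theta>0$. Suppose that
$$|G(x)_i|\le K\Big(i^{\theta d}\sum_{|j-i|\le p}|x_j|+e^{-i/K}\Big).$$
Then $G$ is tame of order $d$ with $m_n=c(n+1)^\theta$. This follows from the inequalities
$$(j+p)^{\theta n}\le e^{\theta p}j^{\theta n}+(n+p)^{\theta n},\qquad i^{\theta n}\le(2K\theta n)^{\theta n}e^{i/(2K)}.$$
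For $d=0$, this covers projections onto boxes containing $0$ and onto $\ell^1$-balls centered at $0$. It also covers Lipschitz operators $F$ which act coordinatewise and for which $F(0)$ decays exponentially. For $d=1$, it covers band matrices with entries $O(i^\theta)$. One such matrix, with $\theta=1/2$, is $d/dx$ in the Hermite basis.

We record two consequences of Definition 2.3. If $A$ and $A^*$ are tame of order $1$, then by homogeneity there is $K_1$ such that, for smooth $x$ and $y$,
$$\|Ax\|\le K_1\|x\|_1,\qquad\|A^*y\|\le K_1\|y\|_1.\tag{2.3}$$
Next, for a given integer $N$, put $|x|_i:=\max_{0\le j\le i}m_N^{-j}\|x\|_j$. Let $G$ be tame and let $u$ be of class $\mathbf m$, each with its own constants $K$ and $d$. Then, for $i+d\le N$,
$$1+|G(x)|_i\le(2K+1)\,m_N^d\,(1+|x|_{i+d}),\qquad|u|_i\le Km_N^d.\tag{2.4}$$

In the next lemma, $h_k^2$ plays the role of a step length, and $\|y_k\|_1/\|y_k\|$ is the mean frequency of a residual. The lemma says that short steps cannot generate frequencies high enough to keep the steps that short.

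**Lemma 2.5.** *Let $q\in\{1,2\}$ and $\sum m_n^{-q}=\infty$. Let $h_k\ge0$ satisfy $\sum h_k^q<\infty$, and put*
$$\Phi(b):=\log^+b+\sum_{k=0}^\infty\log^+(h_kb).$$
*Let $y_k$ be smooth vectors such that, for some $c_0\ge1$ and all large $n$,*
$$\|y_k\|_n\le(c_0m_{4n})^n\,e^{c_0\Phi(m_{4n})}\qquad\text{for all }k<n.\tag{2.5}$$
*Given $\delta>0$, let $\nu_n$ be the maximum of $1$ and of the ratios $\|y_k\|_1/\|y_k\|$ over those $k<n$ for which $\|y_k\|\ge\delta$. Then, for every $\epsilon>0$,*
$$\liminf_{n\to\infty}\frac1n\,\#\{k:h_k\nu_n\ge\epsilon\}=0.$$

**Proof.** We may assume that $\delta,\epsilon\le1$. The function $\Phi$ is nondecreasing, and termwise integration gives
$$\int_0^\infty\frac{\Phi(b)}{b^{q+1}}\,db=\frac1{q^2}\Big(1+\sum_kh_k^q\Big)<\infty.$$
Put $b_n:=c_0e^{c_0+1}m_{4n}/(\delta\epsilon)$. Since $\mathbf m$ is monotone, $\sum b_n^{-q}=\infty$.

We claim that $\liminf\Phi(b_n)/n=0$. Otherwise $\Phi(b_n)\ge cn$ for all $n\ge n_0$, where $n_0\geq1$. Then $\Phi(b)\ge c\,\#\{n\ge n_0:b_n\le b\}$ for every $b$. The above integral would thus be at least $(c/q)\sum_{n\ge n_0}b_n^{-q}=\infty$, which proves the claim.

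Now let $n$ be large with $\Phi(b_n)\le n$. Then $\Phi(m_{4n})\le n$, so (2.2) and (2.5) give
$$\nu_n\le c_0e^{c_0}m_{4n}/\delta=\epsilon b_n/e.$$
Each $k$ with $h_k\nu_n\ge\epsilon$ therefore has $h_kb_n\ge e$ and contributes at least $1$ to $\Phi(b_n)$. So there are at most $\Phi(b_n)$ such indices, and the claim completes the proof. ∎

## 3 Main Results

We use the step size $\lambda_k$ only when the constraints have recently been almost satisfied. This kind of switching goes back to Polyak [17]; see also the inner loop in [3]. The issue for an unbounded $A$ is whether the switch ever occurs.

**Theorem 3.1.** *Let the set $S$ in (1.3) be nonempty. For each $k$, let $\mathcal U_k$ be $\beta_k$-SQNE with $C\subseteq\operatorname{Fix}\mathcal U_k$, and let $\mathcal V_k$ be $\gamma_k$-SQNE with $Q\subseteq\operatorname{Fix}\mathcal V_k$, where $\inf\beta_k>0$ and $\inf\gamma_k>0$. Let $I_k\subseteq I$ and $J_k\subseteq J$ be $s$-intermittent, meaning that any $s$ consecutive sets cover $I$ and $J$, respectively. Assume the following, where $\{n_l\}$ is any increasing sequence of indices and $x_l\rightharpoonup x$.*

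- *(A1) If $i\in I_{n_l}$ for all $l$ and $\|\mathcal U_{n_l}(x_l)-x_l\|\to0$, then $x\in C_i$.*
- *(A2) If $j\in J_{n_l}$ and $x_l\in\mathcal D(A)$ for all $l$, and $\|\mathcal V_{n_l}(Ax_l)-Ax_l\|\to0$, then $x\in\mathcal D(A)$ and $Ax\in Q_j$.*
- *(A3) In some scale, $A$ and $A^*$ are tame of order $1$, the operators $F$, $\mathcal U_k$ and $\mathcal V_k$ are uniformly tame of order $0$, and $u_0$ is of class $\mathbf m$, where*
$$\sum_{n=0}^\infty m_n^{-2}=\infty.\tag{3.1}$$

*Choose positive null sequences $\{\delta_p\}$ and $\{\mu_p\}$ with $\sum\mu_p=\infty$, and run (1.1)–(1.2) in phases $p=0,1,\ldots$ as follows. In iteration $k$ of phase $p$, put*
$$r_k:=Au_k-\mathcal V_k(Au_k),\qquad t_k:=\begin{cases}\|r_k\|^2/\|A^*r_k\|^2&\text{if }\|r_k\|\ge\delta_p,\\0&\text{otherwise,}\end{cases}$$
$$w_k:=u_k-t_kA^*r_k,\qquad T_k(u_k):=u_k+\frac{1+\rho_k}2(z_k-u_k),$$
*where $\{\rho_k\}\subseteq[0,\infty)$ is bounded and one of the following variants is used:*

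*(i) product operators, where*
$$z_k:=\mathcal U_k(w_k),\qquad\rho_k\le\Big(\frac1{\beta_k}+\frac1{\gamma_k}\Big)^{-1};$$

*(ii) simultaneous operators, where $0<\eta\le\eta_k\le1-\eta$ and*
$$z_k:=\eta_k\,\mathcal U_k(u_k)+(1-\eta_k)w_k,\qquad1+\rho_k\le\Big(\frac{\eta_k}{1+\beta_k}+\frac{1-\eta_k}{1+\gamma_k}\Big)^{-1}.$$

*Call iteration $k$ quiet if $\|r_k\|<\delta_p$ and $\|\mathcal U_k(u_k)-u_k\|<\delta_p$. If iterations $k-s+1,\ldots,k$ all belong to phase $p$ and are quiet, put $\lambda_k:=\mu_p$ and end the phase. Otherwise put $\lambda_k:=0$.*

*Then the method is well defined, every phase is finite, and $\{u_k\}$ converges in norm to the unique solution of VI($F,S$).*

**Proof.** We proceed in four steps.

**Step 1.** The set $S$ is convex. It is closed by (A1) and (A2), applied to sequences in $S$. Hence the solution $x^*$ exists.

If $u_k$ is of class $\mathbf m$, then so is $r_k$, and $t_k$ is well defined by Lemma 2.2. The point $u_{k+1}$ is a linear combination of $u_k$, $Fu_k$ and $z_k$. By induction, all the iterates exist and are of class $\mathbf m$.

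**Step 2.** We derive the Fejér-type estimates. Put $e_k:=\mathcal U_k(w_k)-w_k$ in case (i) and $e_k:=\mathcal U_k(u_k)-u_k$ in case (ii). Lemma 2.2, together with the convexity of $\|\cdot\|^2$ in case (ii), gives
$$\|u_k-x^*\|^2-\|z_k-x^*\|^2\ge c\,(t_k\|r_k\|^2+\|e_k\|^2).\tag{3.2}$$
We also have
$$2\langle u_k-z_k,u_k-x^*\rangle\ge(1+\rho_k)\|u_k-z_k\|^2.\tag{3.3}$$
Indeed, in case (i) the left-hand side of (3.2) is at least $\gamma_k\|w_k-u_k\|^2+\beta_k\|e_k\|^2$. By the Cauchy–Schwarz inequality, this is at least $\rho_k\|z_k-u_k\|^2$, and (2.1) applies. In case (ii), by (2.1), the left-hand side of (3.3) is at least
$$\eta_k(1+\beta_k)\|e_k\|^2+(1-\eta_k)(1+\gamma_k)\|w_k-u_k\|^2,$$
and the Cauchy–Schwarz inequality again gives (3.3).

Let $d_k:=u_k-T_k(u_k)$. By (3.3), $\langle d_k,u_k-x^*\rangle\ge\|d_k\|^2$, which means that $x^*\in H_k$. Therefore
$$\|u_{k+1}-x^*\|\le\|u_k-\lambda_kFu_k-x^*\|.\tag{3.4}$$
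If $\lambda_k=0$, then $u_{k+1}=u_k-\alpha_kd_k$, and the squared distance to $x^*$ drops by at least $\alpha_k(2-\alpha_k)\langle d_k,u_k-x^*\rangle$. Moreover,
$$4\langle d_k,u_k-x^*\rangle\ge2\langle u_k-z_k,u_k-x^*\rangle\ge\|u_k-x^*\|^2-\|z_k-x^*\|^2.$$
By (3.2), it follows that
$$\|u_{k+1}-x^*\|^2\le\|u_k-x^*\|^2-c\,(t_k\|r_k\|^2+\|e_k\|^2)\qquad\text{if }\lambda_k=0.\tag{3.5}$$

**Step 3.** We show that every phase is finite. Suppose that phase $p$ never ends and write $\delta:=\delta_p$. In view of Step 1, we may renumber the iterations so that this phase starts at $k=0$. Then $\lambda_k=0$ for all $k$.

Put $h_k:=\sqrt{t_k}$. Since $\|r_k\|\ge\delta$ whenever $t_k>0$, inequality (3.5) gives $\sum h_k^2<\infty$ and $e_k\to0$. In particular, every sufficiently late iteration with $t_k=0$ is quiet. As the phase does not end,
$$\#\{k<n:t_k>0\}\ge n/s-c.\tag{3.6}$$

We now verify (2.5) for $y_k:=r_k$. Let $N:=4n$ and $\pi_k:=\max\{1,h_km_N\}$. Apply (2.4) successively to $A$, $\mathcal V_k$, $A^*$ and $\mathcal U_k$, and recall that $\alpha_k$ and $\rho_k$ are bounded. For $i+2\le N$, this gives
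$$|r_k|_i\le c\,m_N(1+|u_k|_{i+1}),\qquad1+|u_{k+1}|_i\le c\,\pi_k^2(1+|u_k|_{i+2}),$$
where $c\geq1$ does not depend on $i$, $k$ or $n$. Since $u_0$ is of class $\mathbf m$, there is $d$ such that $1+|u_0|_{3n}\le c\,m_N^d$ for all $n\ge d$. Iterating, we obtain, for $n\ge d$ and $k<n$,
$$\|r_k\|_n\le m_N^n|r_k|_n\le c^{\,n+1}m_N^{\,n+d+1}\prod_{j<k}\pi_j^2.$$
Since $m_N\prod_{j\geq0}\pi_j=e^{\Phi(m_N)}$, condition (2.5) follows.

If $k<n$ and $t_k>0$, then $\|r_k\|\ge\delta$ and, by (2.3),
$$\|r_k\|=h_k\|A^*r_k\|\le K_1h_k\|r_k\|_1.$$
Thus $h_k\nu_n\ge1/K_1$ for every index counted in (3.6). This contradicts Lemma 2.5 with $q=2$.

**Step 4.** Let $k_p$ be the last iteration of phase $p$ and put $x_p:=u_{k_p}$. By (3.4),
$$\|u_k-x^*\|\le\|x_p-\mu_pFx_p-x^*\|\qquad\text{for }k_p<k\le k_{p+1}.\tag{3.7}$$
For $k_p-s<k<k_p$, the iteration is quiet and $t_k=\lambda_k=0$, so $\|u_{k+1}-u_k\|\le(1+\rho_k)\delta_p$. Hence the points $u_k$ with $k_p-s<k\le k_p$ lie within $c\delta_p$ of $x_p$.

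Every $i\in I$ and every $j\in J$ is used in one of these $s$ quiet iterations. By (A1) and (A2), every weak cluster point of $\{x_p\}$ therefore lies in $S$. Lemma 2.1 gives $x_p\to x^*$, and then (3.7) gives $u_k\to x^*$. ∎

**Remark 3.2.**

(a) In case (i) we may take $\mathcal U_k=\mathrm{Id}$ with $\beta_k=\infty$ and $I_k=\emptyset$, and similarly for $\mathcal V_k$. The corresponding terms in Step 2 are then absent. This covers the third, alternating variant of [7].

(b) Condition (A1) holds for $\mathcal U_k=P_{C_{i_k}}$ and $I_k=\{i_k\}$. Condition (A2) holds for $\mathcal V_k=P_{Q_{j_k}}$ and $J_k=\{j_k\}$ if either $A$ or all the sets $Q_j$ are bounded. In both situations $\{Ax_l\}$ is bounded, and the graph of $A$ is weakly closed.

(c) Condition (A3) is automatic for a bounded $A$, and it holds in the setting of Example 2.4(d) for $\theta\le1/2$ and $u_0$ of class $\mathbf m$. In general it is a real restriction. In the canonical scale of $d/dx$, it excludes the pointwise constraint $|u'|\le1$, whose projection does not preserve smoothness.

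For a linear equation, iterating (1.4) is the classical minimal error method, and no phases are needed.

**Corollary 3.3.** *Let $S:=\{x\in\mathcal D(A):Ax=b\}$ be nonempty. Assume that $e:=u_0-P_S(u_0)$ is smooth in the canonical scale and that $\sum_{n\geq1}\|(A^*A)^ne\|^{-1/n}=\infty$. Then the sequence $u_{k+1}:=\mathcal L_\tau\{P_{\{b\}}\}(u_k)$ converges in norm to $P_S(u_0)$.*

**Proof.** After a translation and a rescaling, we may assume that $b=0$ and that $u_0=e$ is a unit vector in $\mathcal N(A)^\perp$. All the iterates then lie in $\mathcal N(A)^\perp$. Put $m_0:=1$ and $m_n:=\|e\|_n^{1/n}$. By Minkowski's inequality, $m_{2n}^2\le1+\|(A^*A)^ne\|^{1/n}$, so (3.1) holds.

Apply Theorem 3.1(i) with
$$C=\mathcal H_1,\quad Q=\{0\},\quad F=\mathcal U_k=\mathrm{Id},\quad\mathcal V_k=P_Q,\quad\rho_k=\alpha_k=s=1.\tag{3.8}$$
Its first phase coincides with our iteration until $\|Au_k\|<\delta_0$. Since $\delta_0$ is arbitrary, $\inf\|Au_k\|=0$.

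If $Au_k=0$ for some $k$, then $u_k=0$ and we are done. Otherwise we use a device from [10]. There are infinitely many $l$ such that $\|Au_l\|=\min_{j\le l}\|Au_j\|$. Along these indices $Au_l\to0$, so every weak cluster point lies in $\mathcal N(A)\cap\mathcal N(A)^\perp$. Hence $u_l\rightharpoonup0$. For $k<l$,
$$\|u_l\|^2=\langle u_k,u_l\rangle-\sum_{j=k}^{l-1}t_j\langle Au_j,Au_l\rangle\le\langle u_k,u_l\rangle+\sum_{j\ge k}t_j\|Au_j\|^2,$$
where $t_j$ is the step length in (1.4). By Lemma 2.2, the series converges and $\|u_k\|$ is nonincreasing. Letting $l\to\infty$ and then $k\to\infty$ completes the proof. ∎

Next we show that condition (3.1) cannot be weakened.

**Theorem 3.4.** *Let $\mathcal H_1=\mathcal H_2=L^2(\mathbb R)$ and $A=d/dx$, with the canonical scale. If $\sum m_n^{-2}<\infty$, then there is $u_0$ of class $\mathbf m$ such that the sequence $u_{k+1}:=\mathcal L_\tau\{P_{\{0\}}\}(u_k)$ satisfies $\inf\|Au_k\|>0$ and does not converge, even weakly, to the only solution $0$ of $Ax=0$.*

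*Consequently, the method of Theorem 3.1 with the data (3.8), started at a large multiple of $u_0$, never leaves its first phase and does not converge to $x^*=0$.*

**Proof.** **Step 1.** We construct $u_0$. For $n\ge1$, put $R_n:=\min_{1\le j\le n}nm_j/j$. Then $1\le R_n\le m_n$, the sequence $R_n$ is nondecreasing, and $R_n/n$ is nonincreasing. Since $j^2m_j^{-2}\le2\sum_{i=1}^jim_i^{-2}$, we have
$$\sum_{n\ge1}R_n^{-2}\le2\sum_{i\ge1}im_i^{-2}\sum_{n\ge i}n^{-2}\le4\sum_{i\geq1}m_i^{-2}<\infty.$$
Let $u_0$ be the function whose unitary Fourier transform is
$$w(\xi):=\min\Big\{1,\ \inf_{j\ge1}(R_j/|\xi|)^j\Big\}.$$
For $j<n$, we have $(R_j/R_n)^j\ge(j/n)^j\ge e^{-n}$. Thus, for all $n\ge1$,
$$w\ge e^{-n}\ \text{ on }[-R_n,R_n],\qquad w(\xi)\le\min\{1,(R_n/|\xi|)^n\}.\tag{3.9}$$
With $R:=R_{n+1}$, the upper bound yields
$$\|u_0\|_n^2=\int(1+\xi^2)^nw^2\,d\xi\le(1+R^2)^n\int\min\{1,R^2/\xi^2\}\,d\xi\le4e^{n/R^2}R^{2n+1}.$$
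Since $n/R_{n+1}^2\le\sum_jR_j^{-2}$, the function $u_0$ is of class $\mathbf m$.

**Step 2.** We prove two weighted polynomial inequalities by a restricted range argument; compare [14]. Let $P$ be a real polynomial of degree $n\ge1$. Put $W:=\int P^2w^2\,d\xi$ and $R:=R_n$. The Legendre expansion of $P$ and Chebyshev's growth inequality give, respectively,
$$\max_{[-R,R]}P^2\le\frac{(n+1)^2}{2R}\int_{-R}^RP^2\,d\xi,\qquad|P(\xi)|\le\Big(\frac{2|\xi|}R\Big)^n\max_{[-R,R]}|P|\quad\text{for }|\xi|\ge R.$$
Together with (3.9) and $n+1\le2^n$, these imply that
$$P(\xi)^2\le\frac W{2R}\Big(\frac{4e|\xi|}R\Big)^{2n}\qquad\text{for }|\xi|\ge R.$$
Letting $\xi\to\infty$, we obtain
$$W\ge\Big(\frac{R_n}{4e}\Big)^{2n}\qquad\text{if }P\text{ is monic}.\tag{3.10}$$
Furthermore, $R_{4n}\le4R$, so $w(\xi)\le(4R/|\xi|)^{4n}$. As $1024e<15^3$, it follows that $P^2w^2\le\frac W{2R}(15R/|\xi|)^6$ for $|\xi|\ge15R$. Splitting the integral at $|\xi|=15R$ gives
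$$\int\xi^2P^2w^2\,d\xi\le(225+1125)R^2W=1350\,R_n^2\,W.\tag{3.11}$$

**Step 3.** We show that the step lengths $t_k$ in (1.4) are summable. The operator $M:=A^*A=AA^*$ multiplies the Fourier transform by $\xi^2$. The residual $r_k:=Au_k$ has the transform $i\xi w\prod_{j<k}(1-t_j\xi^2)$, so $r_k\neq0$. Put $e_k:=r_k/\|r_k\|$. By (3.11),
$$1/t_k=\langle Me_k,e_k\rangle\le1350\,R_{2k+1}^2.\tag{3.12}$$
Since $r_{k+1}=r_k-t_kMr_k$, we have $(M-t_k^{-1})e_k=-b_ke_{k+1}$ for some $b_k>0$, and $e_{k+1}\perp e_k$. Hence
$$b_k=-\langle Me_k,e_{k+1}\rangle=b_{k+1}\langle e_k,e_{k+2}\rangle\le b_{k+1},$$
which is Akaike's monotonicity property [1]. The Cauchy–Schwarz inequality for the form $\langle M\cdot,\cdot\rangle$ also gives $b_k^2\le1/(t_kt_{k+1})$.

Apply (3.10) to $P(\xi):=\xi\prod_{j\le k}(\xi^2-t_j^{-1})$, which has degree $2k+3$. We get
$$\Big(\frac{R_{2k+3}}{4e}\Big)^{4k+6}\le W=\|r_0\|^2(b_0\cdots b_k)^2\le\|r_0\|^2b_k^{2k+2}.$$
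Thus $b_k\ge cR_{2k+3}^2$. By (3.12),
$$t_k\le\frac1{t_{k+1}b_k^2}\le\frac{1350}{c^2R_{2k+3}^2},$$
and so $\sum t_k<\infty$.

The transforms $\hat u_k=w\prod_{j<k}(1-t_j\xi^2)$ are therefore bounded below by a positive constant on a fixed interval around $0$. This proves the first assertion. The second follows because the iteration is homogeneous in $u_0$. ∎

**Example 3.5.** Let $\hat u_0(\xi)=e^{-|\xi|^p}$, where $p\ge1$. Then (3.9) holds with $R_n=n^{1/p}$, so Steps 2 and 3 apply when $p<2$. When $p\ge2$, Corollary 3.3 applies. Hence the iteration in Theorem 3.4 converges to the solution if and only if $p\ge2$. In particular, it succeeds from $e^{-x^2}$ and fails from the real analytic function $1/(1+x^2)$.

The next theorem shows that the freedom in Theorem 1.1 to prescribe $\{\lambda_k\}$ is lost for every unbounded operator. Spectral supports are taken with respect to $M:=A^*A$, whose spectral measure we denote by $E$.

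**Theorem 3.6.** *Let $A$ be unbounded, with the canonical scale, and let $\{\lambda_k\}\subseteq[0,\infty)$ be bounded and non-summable. Let $C=\mathcal H_1$, $Q=\{0\}$ and $Fx:=\alpha(x-a)$, where $\alpha\sup\lambda_k<1$ and $a\notin\mathcal N(A)$ has bounded spectral support. Then, for all $u_0$ in a dense $G_\delta$ subset of $\mathcal H_1^\infty$:*

*(a) conditions (A1)–(A3) hold with $\mathcal U_k=\mathrm{Id}$ and $\mathcal V_k=P_Q$, so the method of Theorem 3.1 converges to $x^*$;*

*(b) method (1.1)–(1.2) with the given $\lambda_k$, with $T_k=\mathcal L_\tau\{P_Q\}$ and with $\alpha_k=1$ has the infeasible point $a$ as a norm cluster point.*

**Proof.** Absorbing $\alpha$ into $\lambda_k$, we may assume that $\alpha=1$ and $\lambda_k<1$. Put
$$G_k(x):=(1-\lambda_k)x+\lambda_ka,\qquad\psi_k(x):=\langle Mx,G_k(x)\rangle.$$
In (b) we have $H_k=\{z:\langle Mu_k,z\rangle\le0\}$. So, whenever $Mu_k\ne0$,
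$$u_{k+1}=G_k(u_k)-\sigma_kMu_k,\qquad\sigma_k:=\frac{\psi_k(u_k)_+}{\|Mu_k\|^2}.\tag{3.13}$$
We call step $k$ *active* if $\sigma_k>0$. We will show that a tiny high-frequency perturbation of $u_0$ makes the method ignore the constraint for as long as we wish.

**Step 1.** We first exclude some degenerate starting points. A *formal orbit* of $x_0$ is a finite sequence in which each step has one of the two forms
$$x_{k+1}=G_k(x_k)\qquad\text{or}\qquad x_{k+1}=G_k(x_k)-\frac{\psi_k(x_k)}{\|Mx_k\|^2}Mx_k.$$
Let $x_0\in\mathcal H_1^\infty$ have unbounded spectral support. Above the spectral support of $a$, each $x_k$ is a nonzero polynomial in $M$ applied to $x_0$. Hence $Mx_k\neq0$ and all formal orbits are defined. Call $x_0$ *nondegenerate* if, in addition, $\psi_k(x_k)\neq0$ along all of them.

Fix $k$ and the forms of the first $k$ steps, and start from $\theta x_0$, where $\theta>0$. Then $\psi_k(x_k)$ is a rational function of $\theta$. The vectors $x_j/\theta$ form the corresponding orbit of $x_0$ with $a$ replaced by $a/\theta$. Therefore
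$$\theta^{-2}\psi_k(x_k)\to(1-\lambda_k)\|A\tilde x_k\|^2>0\qquad\text{as }\theta\to\infty,$$
where $\{\tilde x_j\}$ is that orbit for $a=0$. So the rational function has finitely many zeros, and $\theta x_0$ is nondegenerate for all but countably many $\theta$.

Since $A$ is unbounded, the vectors with bounded spectral support form a proper subspace of $\mathcal H_1^\infty$. Its complement is dense. Hence the nondegenerate vectors are dense too.

**Step 2.** Let $u_0$ be nondegenerate and let $\{u_k\}$ be given by (3.13). Infinitely many steps are active. Otherwise $u_k\to a$ in $\mathcal H_1^\infty$, and then $\psi_k(u_k)\to\|Aa\|^2>0$, a contradiction.

Fix $l\ge1$ and let $k_0-1$ be the $l$-th active step. Put $x_k:=u_k$ for $k\le k_0$ and $x_{k+1}:=G_k(x_k)$ for $k\ge k_0$. Then $x_k\to a$, and $\psi_k(x_k)\neq0$ for all $k$. Let $l_k$ be the number of active steps $j$ with $k\le j<k_0$.

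Let $\Lambda\to\infty$ through the spectrum of $M$, and choose unit vectors $\phi_\Lambda$ in the range of $E([\Lambda,\Lambda+1])$. Run (3.13) from
$$u_0^\Lambda:=E([0,\Lambda))u_0+\Lambda^{-l-1/2}\phi_\Lambda.$$
Note that $\|u_0^\Lambda-u_0\|_{2l}\to0$. For large $\Lambda$, the iterates split as $u_k^\Lambda=x_k^\Lambda+y_k^\Lambda$ according to the intervals $[0,\Lambda)$ and $[\Lambda,\Lambda+1]$, and
$$x_{k+1}^\Lambda=G_k(x_k^\Lambda)-\sigma_k^\Lambda Mx_k^\Lambda,\qquad y_{k+1}^\Lambda=(1-\lambda_k)y_k^\Lambda-\sigma_k^\Lambda My_k^\Lambda,$$
$$\sigma_k^\Lambda=\frac{\big(\psi_k(x_k^\Lambda)+(1-\lambda_k)\langle My_k^\Lambda,y_k^\Lambda\rangle\big)_+}{\|Mx_k^\Lambda\|^2+\|My_k^\Lambda\|^2}.$$
We claim that, for each fixed $k$, there is $\zeta_k\in(0,\infty)$ such that
$$x_k^\Lambda\to x_k\ \text{ in }\mathcal H_1^\infty,\qquad\Lambda^{l_k+1/2}\|y_k^\Lambda\|\to\zeta_k.\tag{3.14}$$
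This is clear for $k=0$. Assume that it holds for $k$. Since $\|(M-\Lambda)y_k^\Lambda\|\le\|y_k^\Lambda\|$, we have
$$\frac{\|y_{k+1}^\Lambda\|}{\|y_k^\Lambda\|}=|1-\lambda_k-\Lambda\sigma_k^\Lambda|+O(\sigma_k^\Lambda).\tag{3.15}$$

*Case $k<k_0$.* Here $l_k\ge1$, so $My_k^\Lambda\to0$ and $\sigma_k^\Lambda\to\sigma_k$. If step $k$ is active, then (3.14) follows for $k+1$ with $\zeta_{k+1}=\sigma_k\zeta_k$. If it is not, then $\psi_k(x_k)<0$, so $\sigma_k^\Lambda=0$ for large $\Lambda$. In this case (3.14) follows with $\zeta_{k+1}=(1-\lambda_k)\zeta_k$.

*Case $k\ge k_0$.* Here $l_k=0$. Both $\langle My_k^\Lambda,y_k^\Lambda\rangle$ and $\|My_k^\Lambda\|^2/\Lambda$ tend to $\zeta_k^2$, so
$$\Lambda\sigma_k^\Lambda\to\big(\psi_k(x_k)/\zeta_k^2+1-\lambda_k\big)_+.$$
In particular, $\sigma_k^\Lambda\to0$ and $x_{k+1}^\Lambda\to G_k(x_k)=x_{k+1}$. The ratio (3.15) tends either to $|\psi_k(x_k)|/\zeta_k^2$ or to $1-\lambda_k$. Both numbers are positive, which completes the induction.

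By (3.14), for each $k$ we have $u_k^\Lambda\to x_k$ in norm, and $Mu_k^\Lambda\neq0$ for large $\Lambda$.

**Step 3.** Let $\Omega_j$ be the set of $u_0\in\mathcal H_1^\infty$ for which there is $k\ge j$ such that $Mu_0,\ldots,Mu_k$ are nonzero and $\|u_k-a\|<1/j$. This set is open, because (3.13) is continuous on $\mathcal H_1^\infty\setminus\mathcal N(A)$. It is dense by Steps 1 and 2, since $l$ is arbitrary and $x_k\to a$. Assertion (b) holds on $\bigcap_j\Omega_j$.

For $x\ne0$ and $n\geq1$, put $m_n(x):=(\|x\|_n/\|x\|)^{1/n}$. These functions are continuous, so
$$\Omega:=\Big\{x\in\mathcal H_1^\infty\setminus\{0\}:\sum_{n\geq1}m_n(x)^{-2}=\infty\Big\}$$
is a $G_\delta$ set. It is dense, since it contains every nonzero vector with bounded spectral support. Choose $b\ge1$ such that $\|a\|_n\le b^n\|a\|$ for all $n$. For $u_0\in\Omega$, assertion (a) holds with $m_0:=1$ and $m_n:=b\,m_n(u_0)$, by Example 2.4 and Remark 3.2. By Baire's theorem, $\Omega\cap\bigcap_j\Omega_j$ is a dense $G_\delta$ set. ∎

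Finally, we show that momentum lowers the exponent in (3.1) from $2$ to $1$. For smooth $x$, put
$$f(x):=\frac12\sum_{i\in I}d(x,C_i)^2+\frac12\sum_{j\in J}d(Ax,Q_j)^2,$$
$$g(x):=\sum_{i\in I}(x-P_{C_i}x)+\sum_{j\in J}A^*(Ax-P_{Q_j}Ax).$$
We replace each phase by Nesterov's method with backtracking [15, 2]. Given $u$ and $\delta>0$, start from $x_0:=v_0:=u$, $\Gamma_0:=0$ and $h_0:=1$, and repeat the following.

1. Let $a_k>0$ solve $a_k^2=h_k^2(\Gamma_k+a_k)$. Put $\omega_k:=a_k/(\Gamma_k+a_k)$, $y_k:=(1-\omega_k)x_k+\omega_kv_k$ and $g_k:=g(y_k)$.
2. If $f<\delta$ at $x_k$ or at $y_k$, stop and return such a point as $\Psi_\delta(u)$.
3. If $f(y_k-h_k^2g_k)\le f(y_k)-\frac12h_k^2\|g_k\|^2$, *accept* the step and put
$$x_{k+1}:=y_k-h_k^2g_k,\quad v_{k+1}:=v_k-a_kg_k,\quad\Gamma_{k+1}:=\Gamma_k+a_k,\quad h_{k+1}:=h_k.$$
Otherwise *reject* it: put $h_{k+1}:=h_k/2$ and leave $x_k$, $v_k$ and $\Gamma_k$ unchanged.

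The usual analysis needs $g$ to be Lipschitz continuous, which is not available here.

**Theorem 3.7.** *Let the set $S$ in (1.3) be nonempty and let each $Q_j$ be bounded. Assume that $A$ and $A^*$ are tame of order $1$, that $F$, $P_{C_i}$ and $P_{Q_j}$ are tame of order $0$, and that $u_0$ is of class $\mathbf m$, where*
$$\sum_{n=0}^\infty m_n^{-1}=\infty.\tag{3.16}$$
*Let $\{\delta_p\}$ and $\{\mu_p\}$ be as in Theorem 3.1. Then the sequence $u_{p+1}:=\Psi_{\delta_p}(u_p-\mu_pFu_p)$ is well defined and converges in norm to the unique solution of VI($F,S$).*

**Proof.** As in Remark 3.2(b), the weak limit of any sequence along which $f\to0$ lies in $S$. In particular, $S$ is closed. By Lemma 2.1, it suffices to prove the following for $u$ of class $\mathbf m$ and $\delta>0$: the procedure stops, and $\|\Psi_\delta(u)-x^*\|\le R:=\|u-x^*\|$. All the points it generates are again of class $\mathbf m$.

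**Step 1.** Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. By (2.3), there is thus $K_2\ge1$ such that, for smooth $x$ and $y$,
$$0\le f(x)-f(y)-\langle g(y),x-y\rangle\le\tfrac12K_2^2\|x-y\|_1^2.\tag{3.17}$$
The left inequality holds for every $x\in\mathcal D(A)$.

Consider an accepted step. Apply the left inequality with $y=y_k$ to $x=x_k$ and to $x=x^*$, with the weights $\Gamma_k$ and $a_k$. Together with the acceptance test, this gives
$$\Gamma_{k+1}f(x_{k+1})\le\Gamma_kf(x_k)+a_k\langle g_k,v_k-x^*\rangle-\tfrac12a_k^2\|g_k\|^2.$$
The last two terms add up to $\frac12\|v_k-x^*\|^2-\frac12\|v_{k+1}-x^*\|^2$. Hence
$$\Gamma_kf(x_k)+\tfrac12\|v_k-x^*\|^2\le\tfrac12R^2\qquad\text{for all }k.\tag{3.18}$$
In an accepted step we also have $x_{k+1}=(1-\omega_k)x_k+\omega_kv_{k+1}$. So all the points $x_k$ and $y_k$ are convex combinations of the points $v_j$, and they lie within distance $R$ of $x^*$.

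**Step 2.** Suppose that the procedure never stops. Then $\Gamma_k\le R^2/(2\delta)$ by (3.18). Moreover, $\|g_k\|\ge\delta/R$, because $\delta\le f(y_k)\le\langle g_k,y_k-x^*\rangle$.

In an accepted step,
$$a_k=h_k\sqrt{\Gamma_{k+1}}\le ch_k\qquad\text{and}\qquad\sqrt{\Gamma_{k+1}}-\sqrt{\Gamma_k}\ge h_k/2.$$
Each rejected step halves $h_k$. Therefore $\sum h_k<\infty$. Up to and including the first accepted step, we have $y_k=x_k$. After it, $\omega_k=h_k/\sqrt{\Gamma_k+a_k}\le ch_k$.

Let $N:=4n$, $\pi_k:=\max\{1,h_km_N\}$ and
$$Z_k(i):=1+|x_k|_i+|v_k|_i/m_N.$$
The above bounds and (2.4) give, for $i+2\le N$,
$$1+|y_k|_{i+2}\le c\,\pi_kZ_k(i+2),\qquad|g_k|_i\le c\,m_N^2\pi_kZ_k(i+2),\qquad Z_{k+1}(i)\le c\,\pi_k^3Z_k(i+2).$$
Iterating as in Step 3 of the proof of Theorem 3.1, we obtain, for some $d$, all $n\ge d$ and all $k<n$,
$$\|g_k\|_n\le c^{\,n+1}m_N^{\,n+d+2}\prod_{j\le k}\pi_j^3.$$
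Thus Lemma 2.5 applies to the vectors $g_k$, with $q=1$ and with $\delta/R$ in place of $\delta$.

By the right inequality in (3.17), step $k$ can be rejected only if $K_2h_k\|g_k\|_1>\|g_k\|$. If $k<n$, this implies that $h_{k+1}\nu_n>1/(2K_2)$. Since $h_0\nu_n\ge1$, we conclude that $h_k\nu_n\ge1/(2K_2)$ for all $k\le n$. This contradicts Lemma 2.5. ∎

**Remark 3.8.** The classical Denjoy–Carleman construction [11, Section 1.3] shows that (3.16) cannot be relaxed. Let $A=d/dx$ in $L^2(\mathbb R)$, with the canonical scale, and let $\sum m_n^{-1}<\infty$. The convolution $\varphi$ of the uniform probability densities on $[-1/m_j,1/m_j]$, $j\ge0$, is a probability density with compact support. Its transform satisfies
$$|\hat\varphi(\xi)|\le\min\{1,m_0/|\xi|\}\,\min\{1,(m_n/|\xi|)^n\}$$
for every $n$. Hence $\|\varphi\|_n^2\le4m_0(1+m_n^2)^n\le c\,m_n^{2n}$.

Let $b$ be the difference of two translates of $\varphi$ whose supports are separated by an interval. Take $C=\mathcal H_1$, $Q=\{b\}$, $F=\mathrm{Id}$ and $u_0=0$. All the assumptions of Theorem 3.7 other than (3.16) hold. The solution $x^*$ is the compactly supported primitive of $b$, and it equals a nonzero constant on the separating interval. However, every vector obtained from $u_0$ by applying $A$, $A^*$, $F$, $P_C$ and $P_Q$ and by forming linear combinations vanishes on that interval. So no method built from these operations converges to $x^*$.
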